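\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\title{Chinese Restaurant Game with Perfect Signal: A Short Proof of the Equilibrium Grouping Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the sequential Chinese restaurant game with perfect signal, finitely many customers choose, one after another, among tables of known sizes. They share one utility function, which does not increase as a table becomes more crowded. Wang, Chen, and Liu showed that some subgame perfect Nash equilibrium of this game ends in an equilibrium grouping of the simultaneous game. In this paper, we give a short proof of their theorem. We attach a value to each seat and show, by a one-paragraph induction, that the remaining customers of any subgame take the most valuable free seats. The argument needs no special treatment of ties and applies to every subgame perfect Nash equilibrium. The same seat values also give an explicit equilibrium that reaches any prescribed equilibrium grouping, and in which earlier customers do at least as well as later ones.
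\end{abstract}

\section{Introduction}
Agents who share resources, such as wireless channels or storage services, usually suffer when others make the same choice. If they decide in turn, an early agent has more options, but his reward depends on agents who have not moved yet. He must predict how they will react to each of his choices, and they face the same problem with their own successors. It is then natural to ask whether the result is stable, i.e., whether every agent is content with his choice once he has seen all the others.

Wang, Chen, and Liu \cite{wang2011} studied this question in the Chinese restaurant game, where the agents are customers and the resources are tables. Their main theorem \cite[Theorem 5]{wang2011} concerns the perfect signal case, in which the table sizes are known to all. For customers with a common utility function that decreases with crowding, it states that there is a subgame perfect Nash equilibrium whose final grouping satisfies the equilibrium condition of the simultaneous game.

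The difficulty lies off the equilibrium path. After a deviation, a table may hold more customers than the equilibrium grouping allows. The proof in \cite{wang2011} deletes such tables, solves a smaller simultaneous game, and repeats until no more tables are deleted. Two lemmas describe this procedure, and a case analysis then rules out profitable deviations.

We avoid these steps by looking at seats instead of tables. The $m$-th seat of a table is given the utility of sharing that table among $m$ customers as its value. A customer never receives more than the value of his own seat, and he always receives the value of a seat taken by himself or by a successor. These two facts force the last $r$ customers into $r$ most valuable free seats, whatever happened before. An overcrowded table needs no attention, since its occupied seats are simply not on the list.

This proves the theorem for any numbers of customers and tables, with ties allowed and with only weak monotonicity of the utility. It also proves the conclusion for every subgame perfect Nash equilibrium. That stronger statement is known for congestion games \cite{dejong2014}, so the contribution of this paper is the proof, which relies on no earlier result.

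Section \ref{sec_rel} reviews earlier proofs, and Section \ref{sec_sys} sets up the game. The complete proof is in Section \ref{sec_main}. In Section \ref{sec_first}, which that proof does not use, we recover an explicit equilibrium strategy and the advantage of playing first. Two examples are given in Section \ref{sec_ex}, and Section \ref{sec_con} concludes.

\section{Related Works}\label{sec_rel}
With perfect signal, the Chinese restaurant game is a symmetric singleton congestion game. The seat values are classical in the simultaneous version of such games: their sum over the occupied seats is Rosenthal's potential \cite{rosenthal1973}. Sbabou \emph{et al.} \cite{sbabou2013} described all pure Nash equilibria of the simultaneous game by ranking the pairs of a resource and a load. We apply this ranking to the subgames of the sequential game.

Milchtaich \cite{milchtaich1998} related backward induction to the equilibria of the simultaneous game before \cite{wang2011}, in the more general setting of player-specific utilities. His approach treats games without ties first and reaches the others by perturbing the utilities.

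Groenland and Sch\"afer \cite{groenland2018} took the same route for symmetric congestion games on extension-parallel networks, which include the present game. Without ties, they show that the Nash equilibrium is unique up to permutation. They then combine an induction on the number of players with a lemma of Fotakis on best responses \cite[Theorem 7]{groenland2018}. A perturbation handles ties \cite[Theorem 8]{groenland2018}. Two of their ideas are close to ours. Their induction uses the fact that a first player who picks an action from the greedy outcome leaves the rest of that outcome to his successors. They also prove that subgame perfect outcomes are optimal for the worst-off player, which corresponds to the utility guarantee in our proof. Compared with their route, ours needs no uniqueness statement, no best response lemma, and no perturbation. The equilibrium path for equal sharing without ties is also described by Liu \emph{et al.} \cite{liu2019}.

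The closest result is due to de Jong and Uetz \cite{dejong2014}, who showed that every subgame perfect outcome of a symmetric singleton congestion game is a Nash equilibrium, even with ties. As we recall it, their argument is indirect and starts from the last player who could gain by switching, whereas ours computes the values of the occupied seats directly. The same class of games is considered in the note \cite{note}. We did not have the full texts of these two works at hand. Our step-by-step comparison is therefore with \cite{wang2011} and \cite{groenland2018}, and we cannot exclude an overlap with the arguments in \cite{dejong2014,note}.

\section{System Model}\label{sec_sys}
There are $K \geq 1$ tables and $N \geq 1$ customers. The state $\theta$, and hence the size $R_j(\theta)$ of each table $j$, is known to everyone. Customers $1,\dots,N$ choose one table each, in this order, after observing all earlier choices. If table $j$ holds $m$ customers at the end, each of them receives
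\begin{equation*}
    u_j(m) = U(R_j(\theta),m).
\end{equation*}
Our only assumption on $U$ is the negative network externality, in the weak form
\begin{equation}\label{eq_mono}
    u_j(1) \geq u_j(2) \geq \dots \geq u_j(N+1), \quad j=1,\dots,K.
\end{equation}
A \emph{grouping} $\mathbf{n}=(n_1,\dots,n_K)$ records the number of customers at each table.

\begin{dfn}
A grouping $\mathbf{n^*}$ of all $N$ customers is an \emph{equilibrium grouping} if
\begin{equation}\label{eq_ne}
    u_x(n^*_x) \geq u_y(n^*_y+1) \quad \text{for all tables $x,y$ with $n^*_x>0$.}
\end{equation}
\end{dfn}

This is condition (5) of \cite{wang2011}. It says that no customer gains by moving to another table while the others stay where they are.

A \emph{history} is a sequence of choices of the first $i-1$ customers, for some $i$, and every history starts a subgame. A \emph{strategy} of customer $i$ assigns a table to each history of length $i-1$. Strategies are pure unless stated otherwise.

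\begin{dfn}
A strategy profile is a \emph{subgame perfect Nash equilibrium} if it induces a Nash equilibrium after every history.
\end{dfn}

Since each customer moves only once, this is the same as the following requirement: after every history, the customer to move chooses a table that maximizes his final utility, given that his successors follow their strategies.

\section{Sequential Game with Perfect Signal: Why the Best Seats Are Taken}\label{sec_main}
In this section, we first assign values to the seats. We then determine the values of the seats taken in each subgame, from which the theorem follows.

\subsection{Values of Seats}
Give each table $j$ the seats $(j,1),\dots,(j,N+1)$, and call $u_j(m)$ the \emph{value} of seat $(j,m)$. A customer who chooses a table takes its lowest-numbered free seat. This is only bookkeeping and does not change the game. A customer's utility is the value of the last seat taken at his table. Together with (\ref{eq_mono}), this gives three facts, valid in every play.
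\begin{enumerate}
    \item[(a)] A customer's utility is at most the value of his own seat.
    \item[(b)] His utility is the value of a seat taken by himself or by a successor.
    \item[(c)] At his turn, he can take a seat whose value is the largest among all free seats.
\end{enumerate}

\subsection{Subgame Perfect Nash Equilibrium and Equilibrium Grouping}

\begin{lem}\label{lem_seats}
Assume (\ref{eq_mono}) and fix a subgame perfect Nash equilibrium. Consider any history after which $r$ customers remain, and list the values of all free seats, with repetitions, as $v_1 \geq v_2 \geq \cdots$. In the equilibrium play from this history, the seats taken by the $r$ customers have the values $v_1,\dots,v_r$, in some order.
\end{lem}
\begin{proof}
We use induction on $r$, the case $r=0$ being empty. Let $r \geq 1$, and suppose that the next customer takes a seat of value at least $v_r$. This value is one of $v_1,\dots,v_r$, and deleting it from the list leaves the other $r-1$ at the head. By induction, his successors take seats with exactly those $r-1$ values. Thus the conclusion holds after such a choice, and by (b) his utility is at least $v_r$. Such a choice is available by (c), while any other choice gives him less than $v_r$ by (a). Therefore, he makes such a choice in the equilibrium.
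\end{proof}

With Lemma \ref{lem_seats}, we obtain the following theorem, which contains \cite[Theorem 5]{wang2011}.

\begin{thm}\label{thm_main}
Under (\ref{eq_mono}), the sequential Chinese restaurant game with perfect signal has a subgame perfect Nash equilibrium in which each choice depends only on the current grouping. Moreover, the final grouping $\mathbf{n^*}$ of every subgame perfect Nash equilibrium satisfies (\ref{eq_ne}).
\end{thm}
\begin{proof}
Existence is the usual backward induction. For $i=N,\dots,1$ and each grouping of $i-1$ customers, let customer $i$ choose a table that maximizes his final utility under the strategies already defined for his successors.

Now take any subgame perfect Nash equilibrium. By Lemma \ref{lem_seats} with $r=N$, every seat that is occupied at the end is worth at least as much as every seat that is left free. If $n^*_x>0$, then seat $(x,n^*_x)$ is occupied, while seat $(y,n^*_y+1)$ is free. Comparing their values gives (\ref{eq_ne}).
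\end{proof}

Note that ties cause no difficulty because Lemma \ref{lem_seats} keeps track of values only. Different equilibria may fill different seats, but they fill seats with the same list of values.

The same argument covers customers who randomize at their turn and maximize expected utility, if the conclusion of Lemma \ref{lem_seats} is read as holding with probability one. A seat of value at least $v_r$ then gives utility at least $v_r$ with probability one, and any other seat surely gives less. Hence the other seats are chosen with probability zero, and (\ref{eq_ne}) holds with probability one.

\section{Explicit Strategy: Why Early Customers Can Do Better}\label{sec_first}
Besides proving existence, Wang, Chen, and Liu exhibit an equilibrium strategy and observe that it favors early customers. In this section, we recover both features from the seat values, for any prescribed equilibrium grouping. Related statements for networks are \cite[Theorems 8 and 11]{groenland2018}.

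Fix an equilibrium grouping $\mathbf{n^*}$, and rank all seats by decreasing value. Break ties first in favor of the seats $(j,m)$ with $m \leq n^*_j$, then in favor of smaller $m$, and then of smaller $j$. By (\ref{eq_mono}), the seats of each table are ranked in the order of their numbers. By (\ref{eq_mono}) and (\ref{eq_ne}), the first $N$ seats of the ranking are those with $m \leq n^*_j$.

Given a current grouping $\mathbf{n}$ with $r$ customers remaining, \emph{mark} the $r$ highest-ranked free seats. Let $t_j$ be the number of seats of table $j$ that are occupied or marked, so that these are the seats $(j,1),\dots,(j,t_j)$. We call $\mathbf{t}=(t_1,\dots,t_K)$ the \emph{target}. If $r \geq 1$, the next customer chooses
\begin{equation}\label{eq_be}
    BE(\mathbf{n}) = \arg\max_{j:\ t_j>n_j} u_j(t_j),
\end{equation}
taking the smallest $j$ in case of a tie.

\begin{thm}\label{thm_first}
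Assume (\ref{eq_mono}), and let $\mathbf{n^*}$ be any equilibrium grouping. The strategy (\ref{eq_be}) forms a subgame perfect Nash equilibrium of the game with perfect signal. Its final grouping is $\mathbf{n^*}$, and each customer's utility in it is at least that of every later customer.
\end{thm}
\begin{proof}
A customer who chooses any table $k$ with $t_k>n_k$ takes a marked seat. The other $r-1$ marked seats are then the highest-ranked free seats, so the target does not change. Since (\ref{eq_be}) only makes choices of this kind, the game ends at $\mathbf{t}$ when his successors follow (\ref{eq_be}), and he receives $u_k(t_k)$. Among these tables, $j=BE(\mathbf{n})$ is optimal by definition.

If he chooses a table $k$ with $t_k=n_k$ instead, he takes the unmarked free seat $(k,n_k+1)$. Since seat $(j,t_j)$ is marked, (a) bounds his utility by $u_k(n_k+1) \leq u_j(t_j)$. Thus (\ref{eq_be}) is optimal after every history.

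Finally, the target is $\mathbf{n^*}$ at the start, and therefore along the whole equilibrium path. Each customer on the path receives the maximum of $u_j(n^*_j)$ over the tables with $n_j<n^*_j$. This set of tables can only shrink, so the utilities do not increase.
\end{proof}

Theorems \ref{thm_main} and \ref{thm_first} together show that the final groupings of subgame perfect Nash equilibria are exactly the equilibrium groupings.

\section{Examples}\label{sec_ex}
We illustrate the results with three customers, two tables, and $U(R,n)=R/n$.

\subsection{Seat Value vs. Utility}
Let the table sizes be $100$ and $60$. The three largest seat values are $100$, $60$, and $50$, so every subgame perfect Nash equilibrium ends in the grouping $(2,1)$. Customer $1$ receives $50$ if he takes the seat of value $100$, and $60$ if he takes the seat of value $60$. He therefore chooses the smaller table. This shows that the most valuable seat need not be the best response. The proof of Lemma \ref{lem_seats} uses it only to guarantee the utility $v_3=50$.

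\subsection{Effect of Ties}
Let both tables have size $100$, as in the situation of \cite[Example 13]{groenland2018}. The strategy (\ref{eq_be}) gives the three customers the utilities $100,50,50$. In another subgame perfect Nash equilibrium, customer $2$ always avoids customer $1$, and customer $3$ takes an empty table if there is one and joins customer $1$ otherwise. The utilities are now $50,100,50$. Thus the ordering in Theorem \ref{thm_first} does not hold in every equilibrium. In both cases, however, the occupied seats have the values $100,100,50$, as Lemma \ref{lem_seats} requires.

\section{Conclusion}\label{sec_con}
We gave a short proof that the sequential Chinese restaurant game with perfect signal has a subgame perfect Nash equilibrium that ends in an equilibrium grouping, when the common utility does not increase with crowding. The proof rests on one statement, that the remaining customers of every subgame take the most valuable free seats, and it applies to all subgame perfect Nash equilibria. It uses the fact that all customers agree on the value of each seat. With imperfect signals their beliefs may differ, and we make no claim about that model.

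\end{document}
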